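# Sharp multi-index rates for Bayesian elliptic inverse problems with point observations and rough Gaussian priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference of the permeability of an elliptic equation in $D\ge2$ dimensions from noisy point values of the pressure. The log-permeability has a Gaussian prior with product-form spectrum and smoothness $\beta$. For $0<\beta\le2$ we determine the exact product-form rate of the multi-index likelihood increments: their second moments decay with exponent $\min\{2\beta,\beta+2/D\}$ per direction, and no faster. The multi-index sequential Monte Carlo ratio estimator is then shown to have the canonical complexity MSE$^{-1}$ whenever $\beta>\max\{1/2,1-2/D\}$, which is exactly the range in which its rate assumption holds. In particular, products of Ornstein–Uhlenbeck covariances give canonical complexity in every dimension. The proof rests on weighted estimates for finite elements on arbitrarily anisotropic tensor grids.

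## 1 Introduction

The multilevel Monte Carlo (MLMC) method [1] estimates an expectation through a sum of increments between successive discretizations. It reaches mean square error (MSE) $\varepsilon^2$ at the canonical cost $\mathcal O(\varepsilon^{-2})$ when the variance of the increments decays faster than their cost grows. For a partial differential equation (PDE) this becomes harder as the spatial dimension $D$ increases. Multi-index Monte Carlo (MIMC) [2] refines each direction separately, and avoids the difficulty if the mixed increments decay at a product-form rate.

MIMC was brought to Bayesian inference in [3]. Law, Walton, Yang and Jasra [4] proved canonical complexity for a multi-index sequential Monte Carlo (MISMC) ratio estimator under product-form assumptions, and [5] gives a randomized version. Two examples are developed in [4]:

- an elliptic PDE with a smooth two-parameter permeability, observed at four points, where the authors note that point observations lie outside their theory;
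- a rough Gaussian process with product-form spectrum, which enters the likelihood directly.

We ask what happens when the two are joined. *If this Gaussian process is the log-permeability of the PDE, do product-form rates survive at the observation points, and what are they?*

Existing results do not decide this. Mixed increments have been analysed for the sparse grid combination technique, under smoothness or structural assumptions [6–9], and for multi-index collocation [10]. In multi-index sampling for diffusion problems the spatial rates are commonly assumed or measured [11, 12]. The product estimate of [13] couples an isotropic mesh with the truncation of a Lipschitz coefficient. For rough lognormal coefficients the closest work is the MLMC analysis of [14], extended to point values in [15]. For the present prior with $\beta\le2$, the bounds of [14] for averaged pressures give a cost of about $\varepsilon^{-\max\{2,D/\beta\}}$. This is $\varepsilon^{-3}$ for the Ornstein–Uhlenbeck product in three dimensions.

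We show that the mixed increments at multi-index $\alpha$ are of size $2^{-s|\alpha|}$ for every $s$ below

$$s_*=\min\{\beta,\ \beta/2+1/D\},\qquad 0<\beta\le 2,\tag{1.1}$$

and for no $s$ above it. The first term in (1.1) comes from unresolved layers of permeability that cross the whole domain. The second comes from the few cells around each observation point. Thus the exponent depends on the dimension, but $\beta\ge1$ gives canonical complexity for all $D$.

Several classical ideas enter the proof: freezing of coefficients, weighted norms for pointwise finite element estimates [16], Fourier analysis of finite elements [17], and the fact that smoothness under translations passes from an operator to its inverse [18]. They are combined here using weights that are products of one-dimensional powers. These are insensitive to the aspect ratio of the mesh, and they handle the observation point and the edges of the domain together.

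Section 2 describes the model and Section 3 reviews the estimator. Section 4 states the results, and Section 5 proves the underlying finite element estimate. The complexity bound and the lower bounds are proved in the appendices. No numerical experiments are reported.

## 2 Motivating Problem

Let $D\ge2$ and $\Omega=(0,1)^D$. Let $\mathbb T=\mathbb R/2\mathbb Z$ carry normalized Lebesgue measure and the distance $|z-c|$, and put $\phi_k(z)=e^{i\pi k\cdot z}$. For multi-indices, $|\alpha|=\sum_i\alpha_i$.

### 2.1 Gaussian process prior

The prior $\pi_0$ is that of [4, Section 2.2], written in $D$ dimensions and with the constant mode retained:

$$x=\theta_1+\sum_{k\in\mathbb Z^D}\rho_k\xi_k\phi_k,\qquad \rho_k^2=\theta_2\prod_{i=1}^D(\theta_3+k_i^2)^{-(\beta+1)/2}.$$

Here $\beta,\theta_2,\theta_3>0$. The $\xi_k$ are standard complex normal ($\xi_0$ is real) and independent apart from $\xi_{-k}=\bar\xi_k$. The value $\beta=1$ gives a product of periodic Ornstein–Uhlenbeck covariances.

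For $S\subset\{1,\dots,D\}$ let $\delta^S_d$ be the composition of the first differences with step $d_i$ in the directions $i\in S$. For $0<\sigma<1$ put

$$\|x\|_\sigma=\max_S\sup_d\frac{\|\delta_d^Sx\|_\infty}{\prod_{i\in S}|d_i|^\sigma},$$

and let $\mathsf X_\sigma$ be the closure of the real trigonometric polynomials in this norm. If $\lambda_1,\dots,\lambda_D$ are complex measures on $\mathbb T$ with $|\lambda_i(g)|\le c_i\|g\|_\sigma$ for all univariate $g$, then

$$|(\lambda_1\otimes\dots\otimes\lambda_D)(x)|\le c_1\cdots c_D\|x\|_\sigma.\tag{2.1}$$

Indeed, integrating out the $i$th variable multiplies the norm by at most $c_i$.

**Proposition 2.1.** *If $\sigma<\min\{\beta/2,1\}$, then $\pi_0$ has full support in $\mathsf X_\sigma$, and $\mathbb E e^{C\|x\|_\sigma}<\infty$ for every $C$.*

*Proof.* Let $x^{(m)}$ be the part of the series with $|k_i|\asymp2^{m_i}$. Its pointwise variance is at most $C2^{-\beta|m|}$, and its supremum is controlled by its values at $C2^{|m|}$ points. By Bernstein's inequality,
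$$\mathbb E\|x^{(m)}\|_\sigma\le C(1+|m|)^{1/2}2^{(\sigma-\beta/2)|m|},$$
which is summable. Fernique's theorem gives the moments. The support is full because every $\rho_k$ is positive. ∎

Throughout, $C$ is independent of $x$ and $\alpha$, and $K_x$ denotes a quantity of the form $Ce^{C\|x\|_\sigma}$. Both may change between occurrences.

### 2.2 Elliptic partial differential equation

For $\mathsf f\in C^\infty(\bar\Omega)$ let $u=u(x)$ solve

$$-\nabla\cdot(e^{x}\nabla u)=\mathsf f\ \text{ on }\Omega,\qquad u=0\ \text{ on }\partial\Omega.$$

No compatibility condition is imposed, so the constant forcing of [4] is allowed. By the interior Schauder estimate [19, Theorem 8.32], $x\mapsto u(x)$ is continuous from $\mathsf X_\sigma$ to $C^{1,\sigma}_{\rm loc}(\Omega)$.

#### 2.2.1 Finite element approximation

For $\ell\ge1$ let $\Sigma_\ell$ be Fourier truncation to $|k|<2^{\ell-1}$, let $\Pi_\ell$ average over the dyadic cells of length $2^{-\ell}$, and put $E_\ell=\Pi_\ell\Sigma_\ell$. For $\alpha\in\{1,2,\dots\}^D$ set

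$$x_\alpha=(E_{\alpha_1}\otimes\dots\otimes E_{\alpha_D})x,\qquad a_\alpha=e^{x_\alpha}.$$

One fast Fourier transform produces $x_\alpha$. Let $u_\alpha$ be the Galerkin solution with coefficient $a_\alpha$ among the continuous piecewise multilinear functions that vanish on $\partial\Omega$, on the grid with widths $h_i=2^{-\alpha_i}$.

**Proposition 2.2.** *Let $0<\sigma'<\sigma$, $h=2^{-\ell}$, and let $g$ be univariate with $\|g\|_\sigma\le1$. Then, for every interval $I\subset\mathbb T$,*

$$\|E_\ell g-g\|_\infty\le Ch^{\sigma'},\qquad \Big|\int_I(E_\ell g-g)\Big|\le Ch^{1+\sigma'}.\tag{2.2}$$

*Proof.* For $\Sigma_\ell$ in place of $E_\ell$, apply the Jackson and Lebesgue inequalities to $g$ and to a primitive of $g-\int g$. For $\Pi_\ell$ the bounds hold because cell integrals are preserved. Now write $E_\ell g-g=\Pi_\ell(\Sigma_\ell g-g)+(\Pi_\ell g-g)$ and use $|\int_I\Pi_\ell v|\le|\int_Iv|+4h\|v\|_\infty$. ∎

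By (2.1), $\|x_\alpha\|_\infty\le C\|x\|_\sigma$, and $x_\alpha\to x$ uniformly as $\min_i\alpha_i\to\infty$. Strang's lemma then gives $u_\alpha\to u$ in $H^1_0(\Omega)$.

#### 2.2.2 A Bayesian inverse problem

Fix distinct points $z^1,\dots,z^n\in\Omega$, data $y\in\mathbb R^n$ and a noise level $\varsigma>0$. The posterior is $\pi=L\pi_0/Z$, where

$$L(x)=\exp\Big(-\frac1{2\varsigma^2}\sum_{m=1}^n\big(y_m-u(x)(z^m)\big)^2\Big),\qquad Z=\pi_0(L).$$

The quantity of interest $\varphi$ is a smooth function of finitely many interior point values of $u$, with polynomially bounded derivatives. Replacing $u$ by $u_\alpha$ defines $L_\alpha$ and $\varphi_\alpha$.

## 3 Computational Methodology

### 3.1 Multi-index Monte Carlo

Write $\Delta_ig_\alpha=g_\alpha-g_{\alpha-e_i}$ and $\Delta_S=\prod_{i\in S}\Delta_i$. Put $S(\alpha)=\{i:\alpha_i\ge2\}$ and $\Delta=\Delta_{S(\alpha)}$. The indices $\nu$ that appear in $\Delta g_\alpha$ are the *corners* of $\alpha$. For $\zeta\in\{1,\varphi\}$ let

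$$V_\alpha=\pi_0\big([\Delta(L_\alpha\zeta_\alpha)]^2\big).$$

The corresponding mean is at most $V_\alpha^{1/2}$ in modulus. The complexity theorem of [4] requires

$$V_\alpha\le C2^{-\sum_i\beta_i\alpha_i}\quad\text{with }\beta_i>\gamma_i\text{ for all }i,\tag{3.1}$$

where $2^{\sum_i\gamma_i\alpha_i}$ is the cost of evaluating $L_\alpha$. Here $\gamma_i\ge1$. That theorem also requires likelihoods bounded away from zero, which fails for our prior.

### 3.2 The sequential Monte Carlo ratio estimator

Let $\mathbf L_\alpha=\max_\nu L_\nu$ over the corners of $\alpha$, and fix $0=\tau_1<\dots<\tau_J=1$. For each $\alpha$, run an independent SMC sampler with $N_\alpha$ particles and multinomial resampling through the targets proportional to $\mathbf L_\alpha^{\tau_j}\pi_0$. Only the finitely many Fourier coefficients entering $x_\alpha$ are simulated. The mutation kernels may be any invariant kernels whose cost is that of a bounded number of likelihood evaluations, such as preconditioned Crank–Nicolson steps.

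Let $F_\alpha^{N_\alpha}$ be the usual unbiased particle estimate of $F_\alpha=\mathbf L_\alpha\pi_0$, and put $\psi_\zeta=\Delta(L_\alpha\zeta_\alpha)/\mathbf L_\alpha$. Given $0<Z_{\min}\le Z$, the estimator of [4] is

$$\widehat\varphi_{\mathcal I}=\frac{\sum_{\alpha\in\mathcal I}F^{N_\alpha}_\alpha(\psi_\varphi)}{\max\{\sum_{\alpha\in\mathcal I}F^{N_\alpha}_\alpha(\psi_1),Z_{\min}\}}.\tag{3.2}$$

### 3.3 Solving the linear systems

The load vectors do not depend on $x$ and are taken as given. We use Richardson iteration, preconditioned by $\max a_\alpha$ times the stiffness matrix of the Laplacian. The sine transform diagonalizes that matrix, so one step costs $\mathcal O(|\alpha|2^{|\alpha|})$. Each step contracts the $H^1_0$ error by a factor $1-e^{-2\|x_\alpha\|_\infty}$ or better.

Take $\lceil2^{\epsilon|\alpha|}\rceil$ steps, with $\epsilon>0$ small. By $e^{-v}\le C_Mv^{-M}$ and an inverse inequality, the uniform error is at most $K_x2^{-M|\alpha|}$ for any prescribed $M$. Such an error affects none of the results below, so we do not distinguish the iterate from $u_\alpha$. The cost of $L_\alpha$ is therefore deterministically $\mathcal O(2^{\gamma|\alpha|})$, for any chosen $\gamma>1$.

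## 4 Multi-index rates for point observations

### 4.1 Formulation

Consider a family of operators or numbers $B=(B_\nu)$ indexed by the vertices of a cube. A *grading* is a collection of norms $\|\cdot\|_{(S)}$ such that $\|1\|_{(\emptyset)}=1$ and

$$\|AB\|_{(S\cup S')}\le\|A\|_{(S)}\|B\|_{(S')}\qquad\text{for disjoint }S,S'.$$

Define $[B]=\sum_S\max\|\Delta_SB\|_{(S)}$, the maximum being over the faces of the cube with direction set $S$.

**Lemma 4.1.**

1. *$[AB]\le[A][B]$ and $[e^B]\le e^{[B]}$.*
2. *If $K\ge1$, $[B]\le K$ and $\max_\nu\|B_\nu^{-1}\|_{(\emptyset)}\le K$, then $[B^{-1}]\le2^DK^{2D+1}$.*
3. *Let $\|g\|_{(S)}=|g|/\prod_{i\in S}c_i$ for vectors $g$. If $\Psi$ is smooth with polynomially bounded derivatives, then $[\Psi(g)]\le C(1+[g])^C$, with $C$ independent of the $c_i$.*

*Proof.* The Leibniz rule reads $\Delta_S(AB)=\sum_{S'\subset S}\Delta_{S'}A\,\Delta_{S\setminus S'}B$, with each factor taken on a suitable face. This gives 1. Applied to $BB^{-1}=1$, it gives $\|\Delta_SB^{-1}\|_{(S)}\le K^{2|S|+1}$ by induction on $|S|$, which is 2.

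For 3, interpolate $g$ multilinearly over the solid unit cube. Then $\Delta_S\Psi(g)$ is the integral of $\partial_S\Psi(g)$ over a face, and each $\partial_{S'}g$ is an average of differences $\Delta_{S'}g$. Apply the chain rule. ∎

### 4.2 Main results

Everything rests on the following pathwise estimate.

**Theorem 4.1.** *Let $0<r<\sigma<1$, let $t\in[0,r]^D$ satisfy $\sum_it_i<1$, and let $\Omega'\subset\Omega$ be compact. There is $C$ such that for all $x\in\mathsf X_\sigma$, $z^0\in\Omega'$, $\alpha$ and $S\subset S(\alpha)$,*

$$|\Delta_Su_\alpha(x)(z^0)|\le Ce^{C\|x\|_\sigma}\prod_{i\in S}2^{-(r+t_i)\alpha_i}.$$

The proof is given in Section 5. The bound is summable in $\alpha$, so $u_\alpha\to u$ locally uniformly.

**Theorem 4.2.** *Let $0<\beta\le2$, and let $s_*$ be as in (1.1).*

1. *For every $s<s_*$ and $\zeta\in\{1,\varphi\}$,*
$$V_\alpha\le F_\alpha(\psi_\zeta^2)\le C2^{-2s|\alpha|}.$$
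2. *Let $\mathsf f$ be a positive constant and $\zeta=1$. For every choice of observation points and data,*
$$\limsup_{|\alpha|\to\infty}2^{2s_*|\alpha|}V_\alpha>0.$$

*For $\beta>2$, part 1 holds for every $s<1+1/D$.*

Part 1 is proved in Section 4.3 and part 2 in Appendix B.

**Theorem 4.3.** *Let $\beta>\max\{1/2,1-2/D\}$. For every $\varepsilon\in(0,1)$ there are a total degree index set $\mathcal I$ and sample sizes $N_\alpha$ for which*

$$\mathbb E\big[(\widehat\varphi_{\mathcal I}-\pi(\varphi))^2\big]\le C\varepsilon^2,\qquad{\rm COST}(\widehat\varphi_{\mathcal I})\le C\varepsilon^{-2}.$$

The proof is in Appendix A.

**Remark 4.1.** If $\beta\le\max\{1/2,1-2/D\}$, then $s_*\le1/2$. In the setting of Theorem 4.2(2), $2^{|\alpha|}V_\alpha$ then does not tend to zero, so no exponents $\beta_i$ satisfy (3.1). The threshold is thus exact for this hierarchy, endpoint included. We make no claim of a lower bound for other algorithms.

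**Remark 4.2.** The proof of Theorem 4.1 uses only the property (2.2) of $E_\ell$, so it also applies when $E_\ell$ is the identity. It therefore covers the PDE example of [4], with its smooth permeability, constant forcing and four point observations. There it gives every $s<3/2$, and hence canonical complexity. It does not reach the value $s=2$ measured in [4] for that example.

### 4.3 Verification of the rates

*Proof of Theorem 4.2(1).* We may assume $s>0$. Choose $r<\sigma<\min\{\beta/2,1\}$ and $t_1=\dots=t_D<\min\{r,1/D\}$ with $r+t_1\ge s$. Use the grading $|g|\prod_{i\in S}2^{s\alpha_i}$ on the corners of $\alpha$. By Theorem 4.1 and Lemma 4.1(3), the families $\zeta_\nu$ and $l_\nu=L_\nu^{1/(2D)}$ satisfy $[\zeta],[l]\le K_x$.

Expand $\Delta(l^{2D}\zeta)$ by the Leibniz rule. In every term at least $D$ factors $l_\nu$ are undifferenced, and each of them is at most $\mathbf L_\alpha^{1/(2D)}$. Hence

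$$|\Delta(L_\alpha\zeta_\alpha)|\le K_x\,\mathbf L_\alpha^{1/2}\,2^{-s|\alpha|}.$$

Since $F_\alpha(\psi_\zeta^2)=\pi_0([\Delta(L_\alpha\zeta_\alpha)]^2/\mathbf L_\alpha)$ and $\mathbf L_\alpha\le1$, Proposition 2.1 finishes the proof. ∎

## 5 Proofs relating to Theorem 4.1

Fix $\alpha$ and $\sigma'\in(r,\sigma)$. The letter $\nu$ denotes a corner of $\alpha$.

Restrict $x_\nu$ and $a_\nu$ to $\Omega$ and extend them to $\mathbb T^D$ evenly in each variable. Extend $\mathsf f$ and $u_\nu$ oddly. Let $\mathcal V_\nu$ be the periodic finite element space, and $\Gamma_\nu$ the orthogonal projection of $L^2(\mathbb T^D)^D$ onto $\nabla\mathcal V_\nu$.

For a coefficient $a$, define $T_\nu(a)p\in\nabla\mathcal V_\nu$ by $\Gamma_\nu\big(a\,T_\nu(a)p-p\big)=0$. This operator is self-adjoint. Dropping indices, $T=\Gamma T\Gamma$ and $\Gamma aT=Ta\Gamma=\Gamma$. Multiplying out gives

$$B:=1+\Gamma(a-1),\qquad B^{-1}=1-T(a-1),\qquad T=B^{-1}\Gamma.\tag{5.1}$$

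Write $T_\nu=T_\nu(a_\nu)$, and let $\mathbf g$ be the periodic gradient field with $-\nabla\cdot\mathbf g=\mathsf f$. By symmetry and uniqueness, $\nabla u_\nu=T_\nu\mathbf g$. We will show that $[T]\le K_x$ in a suitable grading.

### 5.1 Weighted spaces

A *power weight* is a function $\omega=\prod_i\omega_i(z_i)$, where $\omega_i=\prod_c|z_i-c|^{\kappa_{i,c}}$ is a finite product over distinct points $c$ and $|\kappa_{i,c}|<1$. Its reciprocal is again a power weight. Put $\|v\|_\omega^2=\int|v|^2\omega$. Operator norms without a subscript are taken in $L^2(\omega)$.

Each $\omega_i$ is a Muckenhoupt $A_2$ weight, and in particular doubling. We use two known facts, whose constants depend only on the $A_2$ characteristic.

- **(W1)** The Fourier projections $\mathbb P_I$ onto intervals $I\subset\mathbb Z$ are uniformly bounded on $L^2(\omega_i)$ [20].
- **(W2)** $\|v\|^2_{\omega_i}\asymp\sum_I\|\mathbb P_Iv\|^2_{\omega_i}$, where $I$ runs over the dyadic intervals $\{0\}$ and $\pm[2^{j-1},2^j)$. See [21], and [22] for the transfer to the circle.

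Both are inequalities between quadratic forms, so they extend to tensor products.

**Lemma 5.1.** *Let $R$ be a box of frequencies in some of the variables. Let $m(k)$ be operators on $L^2(\omega)$ that depend smoothly on $k$ in the convex hull of each dyadic piece of $R$ and satisfy there*
$$\Big\|\prod_{i\in S}(k_i\partial_{k_i})\,m(k)\Big\|\le A\qquad\text{for all }S.$$
*Suppose that $R$ has boundedly many dyadic pieces, or that the $m(k)$ commute with the projections $\mathbb P_{k'}$. Then $\|\sum_{k\in R}m(k)\mathbb P_k\|\le CA$.*

*Proof.* On one dyadic piece, summation by parts writes the operator as a sum of mixed differences of $m$ composed with projections onto boxes. The norms of these differences sum to at most $2^DA$, so (W1) applies. In the commuting case, (W2) assembles the pieces. ∎

In direction $i$, split the frequencies into *blocks* numbered $0,\dots,\alpha_i$:
$$\{0\},\qquad\{2^{j-1}\le|k|<2^j\}\quad(1\le j<\alpha_i),\qquad\{|k|\ge2^{\alpha_i-1}\}.$$
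The last is the *top block*. Let $P_j$, $0\le j\le\alpha$, be the projections onto products of blocks. For $b\in[-r,r]^D$ define

$$\|v\|_{W^b}^2=\sum_j4^{\,b\cdot(j-\alpha)}\|P_jv\|_\omega^2.$$

This is a Hilbert tensor product of univariate norms, and $\|v\|_{W^0}\asymp\|v\|_\omega$ by (W2). Put

$$\|A\|_{(S)}=\sup\big\{\|A\|_{W^b\to W^{b'}}:\ b,b'\in[-r,r]^D,\ b_i=b_i'\text{ for }i\notin S\big\}.$$

This is a grading, since the exponents can be changed in two stages. As $r<\sigma'$, Schur's test shows that $\|A\|_{(S)}\le CA_0$ whenever

$$\|P_{j'}AP_j\|\le A_0\prod_{i\in S}2^{\sigma'(j_i+j_i'-2\alpha_i)}\prod_{i\notin S}2^{-\sigma'|j_i-j_i'|}\qquad\text{for all }j,j'.\tag{5.2}$$

### 5.2 The mesh and the coefficient

In one variable let $h=2^{-\ell}$ and $\mathcal K_\ell=(-2^\ell,2^\ell]\cap\mathbb Z$. For $k\in\mathcal K_\ell$, let $U^0_\ell\phi_k$ be the piecewise linear interpolant of $\phi_k$, normalized in $L^2$. Let $U^1_\ell\phi_k$ be the piecewise constant interpolant at cell midpoints. Both operators vanish on all other frequencies.

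Explicitly, $U^n_\ell\phi_k(z)=\phi_k(z)\mu^n(hk,z/h)$, where $\mu^n(q,\cdot)$ is 1-periodic and, for $0\le z<1$,

$$\mu^0(q,z)=\frac{(1-z)e^{-i\pi qz}+ze^{i\pi q(1-z)}}{\mathsf n(q)},\qquad\mu^1(q,z)=e^{i\pi q(1/2-z)},\qquad\mathsf n(q)^2=\frac{2+\cos\pi q}3.$$

Each family $(U^n_\ell\phi_k)_{k\in\mathcal K_\ell}$ is orthonormal, because translation by $h$ acts on its members with distinct eigenvalues. Moreover

$$\partial U^0_\ell\phi_k=i\lambda_\ell(k)\,U^1_\ell\phi_k,\qquad\lambda_\ell(k)=\frac{2\sin(\pi hk/2)}{h\,\mathsf n(hk)}.$$

The ratio $\lambda_\ell(k)/k$ is a smooth, even, positive function of $hk\in[-1,1]$.

Let $U_\nu$ act on the $i$th component of a vector field by $U^1_{\nu_i}$ in direction $i$, and by $U^0_{\nu_l}$ in every other direction $l$. Put $\lambda=(\lambda_{\nu_i}(k_i))_i$ and $\mathcal K_\nu=\prod_i\mathcal K_{\nu_i}$. The fields $U_\nu(\lambda\phi_k)$, $k\in\mathcal K_\nu\setminus\{0\}$, form an orthogonal basis of $\nabla\mathcal V_\nu$. Therefore

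$$\Gamma_\nu=U_\nu M_\nu U_\nu^*,$$

where $M_\nu$ is the Fourier multiplier equal to $\lambda\lambda^\top/|\lambda|^2$ on $\mathcal K_\nu\setminus\{0\}$ and to zero elsewhere. Adjoints are always unweighted.

**Lemma 5.2.** *$[U]$, $[U^*]$ and $[\Gamma]$ are at most $C$.*

*Proof.* Work first in one direction. Let $\ell=\alpha_i$, and let $U$ be $U^n_\ell$ or $U^n_{\ell-1}$. The mean $\bar\mu(q)$ of $\mu^n(q,\cdot)$ is even in $q$, so $\bar\mu-1=\mathcal O(q^2)$. Also $\mu^n-\bar\mu=\mathcal O(q)$. The same bounds hold after applying $q\partial_q$.

The part $\bar\mu$ preserves the frequency $k$, while the part $\mu^n-\bar\mu$ sends it into the top block. Lemma 5.1 therefore gives

$$\|P_{j'}(U-1)P_j\|\le C2^{j+j'-2\ell},$$

the left side being zero unless $j'\in\{j,\ell\}$. So $U-1$ is bounded between any two of the univariate spaces $W^b$. Taking tensor products gives $[U]\le C$. Applying the same block bound with the weight $1/\omega$ gives $[U^*]\le C$ by duality.

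The matrix $\lambda\lambda^\top/|\lambda|^2$ has bounded derivatives of every order in the variables $\log|\lambda_i|$. On a block $0<j_i<\alpha_i$, the function $\log(\lambda_{\alpha_i}/\lambda_{\alpha_i-1})$ and its $k\partial_k$ derivative are $\mathcal O(4^{j_i-\alpha_i})$. On the block $j_i=0$ the two levels agree. In directions with $j_i=\alpha_i$ we use the triangle inequality. Lemma 5.1 now yields
$$\|\Delta_SM\,P_j\|\le C\prod_{i\in S}4^{j_i-\alpha_i}.$$
Since $M$ commutes with $P_j$ and $|b_i-b_i'|\le2$, we get $[M]\le C$. Lemma 4.1 gives the bound for $\Gamma$. ∎

**Lemma 5.3.** *The multiplication operators $x_\nu$ satisfy $[(x_\nu)]\le C\|x\|_\sigma$. Furthermore,*

$$\|\delta^S_dx_\nu\|_\infty\le C\|x\|_\sigma\prod_{i\in S}(2^{-\nu_i}+|d_i|)^{\sigma'}.\tag{5.3}$$

*Proof.* Work in one direction with $\ell=\alpha_i$, and let $\|g\|_\sigma\le1$. The even reflection of $E_\ell g$ or $E_{\ell-1}g$ from $[0,1]$ has the form $\tilde g+\mathsf e$, where $\tilde g$ is $\sigma$-Hölder and $\mathsf e$ obeys the bounds (2.2). Together with (2.1), this proves (5.3).

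Let $\chi$ be smooth, equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. For blocks $j,j'$ with $m=\max\{j,j'\}$, define a Fourier multiplier $\Theta_{jj'}$ as follows. Start from $\chi(2^{-m-1}k)$ if $m<\ell$, and from 1 if $m=\ell$. Then subtract $\chi(2^{3-m}k)$ if $|j-j'|\ge2$.

This symbol equals 1 on all differences of frequencies from the two blocks. Hence $P_{j'}vP_j=P_{j'}(\Theta_{jj'}v)P_j$ for every bounded function $v$. Hölder continuity gives
$$\|\Theta_{jj'}\tilde g\|_\infty\le C2^{-\sigma'|j-j'|}.$$
For $\mathsf e$, use the first bound of (2.2) when $m=\ell$. When $m<\ell$, integrate the kernel by parts and use the second. In both cases

$$\|\Theta_{jj'}\mathsf e\|_\infty\le C2^{m-\ell}2^{-\sigma'\ell}\le C2^{\sigma'(j+j'-2\ell)}\le C2^{-\sigma'|j-j'|}.$$

In a differenced direction, $\tilde g$ cancels. So (2.1) and (W1) give (5.2) for the mixed differences of $(x_\nu)$, with $A_0=C\|x\|_\sigma$. ∎

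### 5.3 Stability of the solution operator

**Lemma 5.4.** *Suppose $K^{-1}\le a\le K$, and*
$$|a(z)-a(z')|\le K(2^{-\nu_i}+|z_i-z_i'|)^{\sigma'}$$
*whenever $z$ and $z'$ differ only in the $i$th coordinate. Then $\|T_\nu(a)\|\le CK^C$ on $L^2(\omega)$, for every power weight $\omega$.*

*Proof.* Let $I$ be the set of variables on which $a$ does not depend.

*Case 1: $\omega$ depends only on the variables in $I$.* Let $U_I$ act as $U_\nu$ in these variables, and let $\mathcal V'$ be the finite element space in the others. Then $T_\nu(a)=U_IMU_I^*$, where $M$ is the operator-valued multiplier

$$M(k)=d_k(d_k^*ad_k)^{-1}d_k^*,\qquad d_kv=\big((i\lambda_lv)_{l\in I},\nabla'v\big),\quad v\in\mathcal V'.$$

At $k=0$ the inverse is taken modulo constants. The operator $M(k)$ acts only in the unweighted variables and has norm at most $K$. If $\mathsf p_l$ is the projection onto the $l$th vector component, then $\lambda_l\partial_{\lambda_l}d_k=\mathsf p_ld_k$. Thus

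$$\lambda_l\partial_{\lambda_l}M=\mathsf p_lM+M\mathsf p_l-2M\mathsf p_laM.$$

Iterating this identity bounds all mixed logarithmic derivatives by $CK^C$. Lemma 5.1 bounds $M$, and the proof of Lemma 5.2 bounds $U_I$ and $U_I^*$.

*Case 2: general $\omega$.* We induct on $D-|I|$ and, for each value of it, on
$$N(\omega)=\sum_{i,c}\lceil|\kappa_{i,c}|/\sigma'\rceil.$$
Outside Case 1 there are $i\notin I$ and $c$ with $\kappa_{i,c}\neq0$. As $T_\nu(a)$ is self-adjoint, we may replace $\omega$ by $1/\omega$ and so assume $\kappa_{i,c}<0$.

Put $\delta=\min\{\sigma',|\kappa_{i,c}|\}$ and $\omega'=\omega|z_i-c|^\delta$. Then $\omega'\le\omega$ and $N(\omega')<N(\omega)$. Let $a^0$ be $a$ with $z_i$ frozen at $c$. We claim that

$$\|(a^0-a)p\|_\omega\le CK\|p\|_{\omega'}\qquad(p\in\nabla\mathcal V_\nu).\tag{5.4}$$

Fix the other variables and a mesh interval $Q$ in direction $i$. The field $p$ is affine on $Q$, so $|p|\ge\frac12\sup_Q|p|$ on one of the two end quarters. That quarter contains an interval $Q'$ of length $|Q|/16$ on which $|z_i-c|\ge|Q|/16$. By doubling, $\omega_i(Q)\le C\omega_i(Q')$. Hence

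$$\int_Q(|Q|+|z_i-c|)^{2\sigma'}|p|^2\omega_i\le C\int_{Q'}|z_i-c|^\delta|p|^2\omega_i,$$

which proves (5.4). Now use

$$T_\nu(a)=T_\nu(a^0)+T_\nu(a^0)(a^0-a)T_\nu(a).$$

The outer induction bounds $T_\nu(a^0)$ on $L^2(\omega)$, and the inner one bounds $T_\nu(a)$ on $L^2(\omega')$. With (5.4) and $\omega'\le\omega$, the result follows. ∎

**Lemma 5.5.** *$[T]\le K_x$.*

*Proof.* We first show that $\|T_\nu\|_{(\emptyset)}\le K_x$. Since $U_\nu U_\nu^*$ is an orthogonal projection whose range contains $\nabla\mathcal V_\nu$, we have $T_\nu=U_\nu\tilde TU_\nu^*$ with $\tilde T=U_\nu^*T_\nu U_\nu$. By Lemma 5.2 it suffices to verify (5.2) for $\tilde T$ with $S=\emptyset$.

Let $X=P_{j'}\tilde TP_j$. It involves only frequencies in $\mathcal K_\nu$. Suppose $j_i'\ge j_i+m_0$, where $m_0$ is a large constant. Let $\tau$ be translation in direction $i$ by the mesh multiple $d_i=2^{-\min\{j_i',\nu_i\}}$.

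On the output frequencies of $X$ we have $|k_i|d_i\in[1/2,1]$. By Lemma 5.1, $(\tau-1)^{-1}$ has norm at most $C$ there. On the input frequencies $\tau-1$ has norm at most $C2^{-m_0}$. With $Y=\tau X\tau^{-1}-X$,

$$(\tau-1)X=Y\tau+X(\tau-1).$$

For $m_0$ large this gives $\|X\|\le C\|Y\|$. If $j_i\ge j_i'+m_0$, take $d_i=2^{-\min\{j_i,\nu_i\}}$ and invert $\tau-1$ on the right instead. The operator $Y$ has the same frequency supports as $X$. We can therefore repeat the argument in every direction of $S'=\{i:|j_i-j_i'|\ge m_0\}$.

Mesh translations commute with $U_\nu$ and $\Gamma_\nu$, and $\tau T_\nu(a)\tau^{-1}=T_\nu(\tau a)$. So $\|X\|$ is at most $C$ times the norm of the mixed difference of $T_\nu(\cdot)$ over the cube of translates of $a_\nu$.

On that cube use the grading $\|A\|/\prod_{i\in S}d_i^{\sigma'}$. By (5.3) and Lemma 4.1(1), the translates of $a_\nu$, and hence the operators $B$ in (5.1), have bracket at most $K_x$. By Lemma 5.4 and (5.1), each $B^{-1}$ has norm at most $K_x$. Lemma 4.1(2) gives

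$$\|X\|\le K_x\prod_{i\in S'}d_i^{\sigma'}\le K_x\prod_{i=1}^D2^{-\sigma'|j_i-j_i'|},$$

as required.

Now return to the corners of $\alpha$ and the grading of Section 5.1. Lemmas 5.2, 5.3 and 4.1(1) give $[(a_\nu)]\le K_x$ and $[B]\le K_x$. By (5.1) and the bound just proved, $\|B_\nu^{-1}\|_{(\emptyset)}\le K_x$. Lemma 4.1(2) and $T=B^{-1}\Gamma$ finish the proof. ∎

### 5.4 The forcing and the observation point

We now choose the weight

$$\omega_i(z_i)=|z_i|^\kappa\,|z_i-1|^\kappa\,|z_i-z_i^0|^{-\kappa},\tag{5.5}$$

with $\kappa\in(0,1)$ so close to 1 that $(1+\kappa)/2>r$ and $(1-\kappa)/2<(1-\sum_it_i)/D$. All constants above are uniform for $z^0\in\Omega'$, because the three singular points stay separated.

**Lemma 5.6.** *For $b\in[0,r]^D$ we have $\|\mathbf g\|_{W^b}\le C2^{-b\cdot\alpha}$. If $0\le b\le t$ and $v\in\mathcal V_\alpha$ has mean zero, then*
$$|v(z^0)|\le C2^{-b\cdot\alpha}\|\nabla v\|_{W^{-b}}.$$

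*Proof.* If a univariate power weight $w$ has exponent $\kappa$ at $c$, then

$$\int(1+2^j|z-c|)^{-2}\,w(z)\,dz\le C2^{-(1+\kappa)j}.\tag{5.6}$$

The odd extension of $g\in C^1[0,1]$ is a Lipschitz function plus two sawtooth functions with jumps at $c=0$ and $c=1$. The $j$th block of the Lipschitz part has weighted norm $\mathcal O(2^{-j})$, by Lemma 5.1. The $j$th block of a sawtooth is $\mathcal O((1+2^j|z-c|)^{-1})$, by summation by parts. So (5.6) gives $\|P_jg\|_{\omega_i}\le C2^{-(1+\kappa)j/2}\|g\|_{C^1}$.

Extend $\mathsf f|_\Omega$ to a smooth periodic function and expand it in a Fourier series. This writes $\mathsf f|_\Omega$ as a rapidly convergent sum of tensor products. Hence its odd extension satisfies $\|P_j\mathsf f\|_\omega\le C2^{-(1+\kappa)|j|/2}$. The multiplier taking $\mathsf f$ to $\mathbf g$ is bounded by Lemma 5.1, and the first claim follows.

For the second claim, expand $v$ in the basis $\bigotimes_iU^0_{\alpha_i}\phi_{k_i}$. This gives $v(z^0)=\sum_{j\ne0}(\mathsf mP_jU_\alpha^*\nabla v)(z^0)$, with the multiplier

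$$\mathsf m(k)=-\frac{i\lambda^\top}{|\lambda|^2}\prod_i\mu^0(h_ik_i,z_i^0/h_i).$$

By Lemma 5.1, its norm on block $j$ is at most $C2^{-\max_ij_i}$. The $j$th term is a trigonometric polynomial of degrees at most $2^{j_i}$, so its value at $z^0$ is its pairing with a Dirichlet kernel. By (5.6), that kernel has norm at most $C2^{(1-\kappa)|j|/2}$ in $L^2(1/\omega)$. Therefore

$$|v(z^0)|\le C2^{-b\cdot\alpha}\|U_\alpha^*\nabla v\|_{W^{-b}}\sum_j2^{(1-\kappa)|j|/2+b\cdot j-\max_ij_i}.$$

The sum is bounded, since $\max_ij_i-b\cdot j\ge(1-\sum_it_i)|j|/D$. Lemma 5.2 removes $U_\alpha^*$. ∎

*Proof of Theorem 4.1.* The function $v=\Delta_Su_\alpha$ lies in $\mathcal V_\alpha$, has mean zero, and satisfies $\nabla v=(\Delta_ST)\mathbf g$. Put $b_i=r$ and $b_i'=t_i$ for $i\in S$, and $b_i=b_i'=0$ otherwise. Lemmas 5.5 and 5.6 give

$$|v(z^0)|\le C2^{-b'\cdot\alpha}\,\|\Delta_ST\|_{W^b\to W^{-b'}}\,\|\mathbf g\|_{W^b}\le K_x2^{-(b+b')\cdot\alpha}.\qquad∎$$

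Taking $b'=0$ also gives $\|\nabla\Delta u_\alpha\|_\omega\le K_x2^{-r|\alpha|}$. Summing the increments, we obtain for every $\kappa$ sufficiently close to 1

$$\|\nabla(u-u_\alpha)\|_\omega\le K_x2^{-r\min_i\alpha_i}.\tag{5.7}$$

## Appendix A. Proof of Theorem 4.3

We first bound the SMC variance without a lower bound on the likelihood. Fix $\alpha$. Let $F_j=\mathbf L_\alpha^{\tau_j}\pi_0$, let $F_j^N$ be its particle estimate, and let $Q_j$ be the Feynman–Kac operator from step $j$ to step $J$, so that $F_jQ_j=F_\alpha$.

The error $F_\alpha^N(\psi)-F_\alpha(\psi)$ is a sum of $J$ martingale increments. The $j$th is $F_j^N(1)$ times the centred average of $Q_j\psi$ over $N$ conditionally i.i.d. particles; see [23] and [4, Section 5]. All incremental weights are at most 1. Hence $F_j^N(1)\le1$ and $(Q_j\psi)^2\le Q_j(\psi^2)$. By unbiasedness, the $j$th increment has second moment at most

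$$N^{-1}\mathbb E\big[F_j^N(Q_j(\psi^2))\big]=N^{-1}F_\alpha(\psi^2).$$

The hypothesis on $\beta$ allows us to use Theorem 4.2(1) with some $s>1/2$. Choose $s'\in(1/2,s)$ and $\gamma\in(1,2s')$, and set

$$\mathcal I=\{|\alpha|\le D+\log_2(1/\varepsilon)/s'\},\qquad N_\alpha=\big\lceil\varepsilon^{-2}2^{-(s+\gamma/2)|\alpha|}\big\rceil.$$

Put $\widehat F(\zeta)=\sum_{\alpha\in\mathcal I}F_\alpha^{N_\alpha}(\psi_\zeta)$. Its variance is at most $C\varepsilon^2\sum_\alpha2^{-(s-\gamma/2)|\alpha|}\le C\varepsilon^2$.

By Theorem 4.1 and dominated convergence, $\pi_0(L_\alpha\zeta_\alpha)\to\pi_0(L\zeta)$. So the bias of $\widehat F(\zeta)$ is at most $C\sum_{\alpha\notin\mathcal I}2^{-s|\alpha|}\le C\varepsilon$. The cost is at most

$$C\varepsilon^{-2}\sum_\alpha2^{-(s-\gamma/2)|\alpha|}+C\sum_{\alpha\in\mathcal I}2^{\gamma|\alpha|}\le C\varepsilon^{-2}.$$

Finally, since $Z\ge Z_{\min}$, the estimator (3.2) satisfies

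$$|\widehat\varphi_{\mathcal I}-\pi(\varphi)|\le Z_{\min}^{-1}\Big(|\widehat F(\varphi)-\pi_0(L\varphi)|+|\pi(\varphi)|\,|\widehat F(1)-Z|\Big).\qquad∎$$

## Appendix B. Lower bounds

Here $\mathsf f$ is a positive constant, $\zeta=1$ and $h=2^{-\ell}$. Theorem 4.2(2) follows from Proposition B.1 when $\beta\ge2/D$, and from Proposition B.2 when $\beta<2/D$. Constants in pathwise estimates may depend on $x$.

### B.1 The diagonal

**Proposition B.1.** *For $\alpha=(\ell,\dots,\ell)$, we have $\limsup_\ell h^{-D\beta-2}V_\alpha>0$.*

*Proof.* We perturb $x$ near $z^1$ by a bump that only the finest corner of $\alpha$ can see.

**Step 1: a nondegenerate coefficient.** There is a smooth $x^*$ with $c^*:=\nabla u(x^*)(z^1)\neq0$. Otherwise, differentiate $\nabla u(x)(z^1)=0$ at $x=0$, in directions supported away from $z^1$. With $G$ the Dirichlet Green function of the Laplacian, this gives
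$$\nabla_z\nabla_{z'}G(z^1,z')\,\nabla u(0)(z')=0\qquad(z'\ne z^1).$$
As $z'\to z^1$, the matrix is asymptotic to a nonzero multiple of $|z'-z^1|^{-D}(I-Dee^\top)$, where $e$ is the unit vector along $z'-z^1$. It is therefore invertible near $z^1$. Then $\nabla u(0)$ vanishes near $z^1$, contradicting $\mathsf f>0$.

Adding a constant to $x^*$ rescales the positive function $u$, so we may also assume $u(x^*)(z^1)\ne y_1$.

**Step 2: the perturbation.** Pass to a subsequence of $\ell$ along which $z^1/h\to\bar z$ modulo $\mathbb Z^D$. Write
$$\mu(q,z)=\prod_i\mu^0(q_i,z_i),\qquad\mathsf t(q)=(\tan(\pi q_i/2))_i.$$
Let $\chi_0\ge0$ be a nonzero, smooth, even function, compactly supported in $\{1/4<|q_i|<1/2\text{ for all }i\}$. Put

$$\chi(q)=i\chi_0(q)\,(c^*\cdot\mathsf t(q))\,\overline{\mu(q,\bar z)},\qquad\eta(z)=h^D\sum_k\chi(hk)\phi_k(z-z^1),\qquad\epsilon=h^{D\beta/2}.$$

The function $\eta$ is real. By Poisson summation, $|\eta(z)|\le C_M(1+|z-z^1|/h)^{-M}$ for every $M$. The same holds for its cell average $\bar\eta$ on $\mathbb T^D$.

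The squared Cameron–Martin norm of $\epsilon\eta$ is at most $C\epsilon^2h^{D}h^{-D(\beta+1)}=C$. At every corner other than $\alpha$, truncation annihilates $\eta$. So $L_\alpha$ and $\Delta L_\alpha$ change by the same amount when $\epsilon\eta$ is added to $x$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give

$$\mathbb E|L_\alpha(x+\epsilon\eta)-L_\alpha(x)|\le CV_\alpha^{1/2}.\tag{B.1}$$

**Step 3: freezing the coefficient.** Let $\tilde a=a_\alpha e^{\epsilon\bar\eta}$ on $\Omega$, extended evenly. Let $p=\epsilon^{-1}(\tilde a-a_\alpha)\nabla u_\alpha$ on $\Omega$, extended by zero. Let $W\in\mathcal V_\alpha$ have mean zero and gradient $T_\alpha(\tilde a)p$. Testing against odd functions shows that

$$u_\alpha(x+\epsilon\eta)(z)-u_\alpha(x)(z)=-\epsilon\sum_{\iota\in\{\pm1\}^D}\iota_1\cdots\iota_D\,W(\iota_1z_1,\dots,\iota_Dz_D).\tag{B.2}$$

Put $a_0=e^{x(z^1)}$ and $c=\nabla u(x)(z^1)$. Let $W^0\in\mathcal V_\alpha$ have mean zero and gradient $\Gamma_\alpha(c\bar\eta)$. Then

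$$\nabla(W-W^0)=T_\alpha(\tilde a)\big[(p-a_0c\bar\eta)+(a_0-\tilde a)\nabla W^0\big].$$

The bracket has $L^2$ norm $\mathcal O(h^{D/2+\delta})$ for some $\delta>0$, by the following three observations.

- Take the weight (5.5) with $z^0=z^1$. Near $z^1$ we have $\bar\eta^2\le Ch^{D\kappa}\omega$, and elsewhere $\bar\eta$ is smaller than any power of $h$. By (5.7), $\|\bar\eta\nabla(u_\alpha-u)\|_{L^2}=\mathcal O(h^{D\kappa/2+r})$. This suffices for $\kappa$ close to 1.
- The gradient $\nabla u$ is Hölder near $z^1$, and $\epsilon^{-1}(e^{\epsilon\bar\eta}-1)=\bar\eta(1+\mathcal O(\epsilon))$. For small $\delta$, both $a_\alpha-a_0$ and $\tilde a-a_0$ are $\mathcal O((h+|z-z^1|)^\delta)$.
- We have $\|(h+|z-z^1|)^\delta\bar\eta\|_{L^2}=\mathcal O(h^{D/2+\delta})$. The same holds with $\nabla W^0$ in place of $\bar\eta$, because $\Gamma_\alpha$ is bounded for each weight $|z_i-z_i^1|^{2\delta}$.

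For $v\in\mathcal V_\alpha$ with mean zero, the basis of Section 5.2 gives

$$\|v\|_\infty\le C\Big(\sum_{k\in\mathcal K_\alpha\setminus\{0\}}|k|^{-2}\Big)^{1/2}\|\nabla v\|_{L^2}\le C\sqrt\ell\,h^{1-D/2}\|\nabla v\|_{L^2}.$$

Hence $\|W-W^0\|_\infty=o(h)$.

**Step 4: the frozen problem.** In one variable, with $\vartheta=\pi hk/2$,
$$\langle\Pi_\ell\phi_k,U_\ell^1\phi_k\rangle=\frac{\sin\vartheta}\vartheta,\qquad\langle\Pi_\ell\phi_k,U_\ell^0\phi_k\rangle=\frac{\sin\vartheta\cos\vartheta}{\vartheta\,\mathsf n(hk)}.$$
Inner products between distinct frequencies of $\mathcal K_\ell$ vanish. Inserting these values in $\Gamma=UMU^*$ gives

$$h^{-1}W^0(z)=-ih^D\sum_k\chi(hk)\,g_0(hk)\,(c\cdot\mathsf t(hk))\,\mu(hk,z/h)\,\phi_k(z-z^1),$$

where $g_0$ is independent of $h$, and is smooth and positive on the support of $\chi_0$.

For fixed $z\ne z^1$ the right side tends to zero, by summation by parts. For $z=z^1$ it is a Riemann sum with limit

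$$\Lambda(c)=\int\chi_0\,g_0\,(c^*\cdot\mathsf t)(c\cdot\mathsf t)\,|\mu(q,\bar z)|^2\,dq.$$

Since $\mu$ does not vanish on the support of $\chi_0$, we have $\Lambda(c^*)>0$. By (B.2), almost surely

$$\frac{L_\alpha(x+\epsilon\eta)-L_\alpha(x)}{\epsilon h}\longrightarrow-\varsigma^{-2}L(x)\,\big(y_1-u(z^1)\big)\,\Lambda(\nabla u(z^1)).$$

The limit is continuous in $x$ and nonzero at $x^*$. By Proposition 2.1 it is nonzero with positive probability. Fatou's lemma and (B.1) complete the proof. ∎

### B.2 The axis

**Proposition B.2.** *If $\beta<1$ and $\alpha=(\ell,1,\dots,1)$, then $\limsup_\ell h^{-2\beta}V_\alpha>0$.*

*Proof.* **Step 1: reduction to one dimension.** Let $X(z_1)$ be the part of $x$ with $k_2=\dots=k_D=0$. Then $x_\alpha=Y:=E_\ell X$. Also $u_\alpha(z)=w_\ell(z_1)H(z)$, where $H$ is the product of the single hat functions in the other directions. The function $w_\ell$ is the Galerkin approximation of the solution $w_Y$ of

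$$-(e^Yw')'+\mathsf c\,e^Yw=\mathsf f_1,\qquad w(0)=w(1)=0,$$

with $\mathsf c=12(D-1)$ and $\mathsf f_1=(3/2)^{D-1}\mathsf f$. The flux $e^Yw_Y'$ is Lipschitz and $Y$ is constant on cells. Céa's lemma therefore gives $\|w_\ell-w_Y\|_\infty=\mathcal O(h)=o(h^\beta)$.

**Step 2: the unresolved layers.** Let $R=X-Y$ and $v_\ell=\mathbb E\int_0^1R^2$. We have $\|(1-E_\ell)g\|^2_{L^2}\le C\sum_k\min\{1,h|k|\}^2|\hat g(k)|^2$. So $v_\ell\le Ch^\beta$, and the covariance operator of $R$ has norm $\mathcal O(h^{\beta+1})$. Since $X-\Sigma_\ell X$ is independent of $\Sigma_\ell X$, also $v_\ell\ge h^\beta/C$.

We claim that, in probability and uniformly in $z\in[0,1]$,

$$v_\ell^{-1}\int_0^z(e^{\pm X}-e^{\pm Y})\longrightarrow\frac12\int_0^ze^{\pm X}.\tag{B.3}$$

Expand the integrand as $e^{\pm Y}(\pm R+R^2/2+\mathcal O(|R|^3))$.

- The cubic term is negligible, by (2.2) with $\sigma'>\beta/3$.
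- In the linear term, a partial cell contributes $\mathcal O(h)$, and $\Sigma_\ell X-Y$ contributes nothing on full cells. Given $Y$, the integrals of $e^{\pm Y}(X-\Sigma_\ell X)$ up to the mesh points are centred Gaussians with variance $\mathcal O(h^{\beta+1})$. Their maximum is of order $\sqrt\ell\,h^{(\beta+1)/2}=o(h^\beta)$ in probability.
- The function $\mathbb ER^2$ is $h$-periodic. So for dyadic $z$ and large $\ell$, $\int_0^zR^2$ has mean $zv_\ell$ and variance $\mathcal O(h^{\beta+1}v_\ell)=o(v_\ell^2)$. Thus $v_\ell^{-1}R^2dz$ converges weakly in probability to Lebesgue measure. Monotonicity in $z$ makes the convergence of the quadratic term uniform.

This proves (B.3). Let $G_Y$ be the Green function of the one-dimensional problem with pole $p\in(0,1)$. The weak formulations give

$$w_X(p)-w_Y(p)=\int(e^{-X}-e^{-Y})(e^Xw_X')(e^YG_Y')-\mathsf c\int(e^X-e^Y)w_XG_Y.$$

The functions multiplying $e^{\mp X}-e^{\mp Y}$ are uniformly bounded, have uniformly bounded variation, and converge in $L^1$. Integrating by parts and using (B.3), we get in probability

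$$\frac{w_X(p)-w_\ell(p)}{v_\ell}\longrightarrow A_p(X):=\frac12\int e^X(w_X'G_X'-\mathsf c\,w_XG_X)=\int e^Xw_X'G_X'-\frac{w_X(p)}2.$$

Put $p_m=z_1^m$, and let $L_\infty$ be the limit of $L_\alpha$ as $\ell\to\infty$. It follows that

$$\frac{L_\infty-L_\alpha}{v_\ell}\longrightarrow\varsigma^{-2}L_\infty\sum_{m=1}^n\big(y_m-w_X(p_m)H(z^m)\big)H(z^m)A_{p_m}(X).\tag{B.4}$$

**Step 3: the limit is not zero.** Take $e^X=\delta^2$ within distance $\delta$ of the endpoints, and $e^X=1$ elsewhere. Let
$$w^*=(\mathsf f_1/\mathsf c)\min\{1,\ z/\delta,\ (1-z)/\delta\}.$$
Its residual is supported in the two end layers, and has norm $\mathcal O(\sqrt\delta)$ in the dual of the energy norm. So $w_X-w^*\to0$ in energy as $\delta\to0$. Moreover $\int e^X(w^{*\prime})^2=\mathcal O(\delta)$. Evaluation at $p$ is bounded in the energy norm uniformly in small $\delta$, so $G_X$ has bounded energy. Hence $A_p(X)\to-\mathsf f_1/(2\mathsf c)$.

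Fix $\delta$ so that all $A_{p_m}(X)$ are negative. Approximating $X$ boundedly and almost everywhere by smooth functions preserves this, because $w_X$ and $G_X$ then converge in $H^1$. Subtracting a constant from $X$ multiplies $w_X$ and $A_p$ by the same factor. For a large constant, every summand in (B.4) is positive.

By continuity and full support, the limit in (B.4) is nonzero with positive probability. Hence $\|L_\infty-L_\alpha\|_{L^2(\pi_0)}\ge h^\beta/C$ for large $\ell$. If $V_\alpha$ were $o(h^{2\beta})$, summing the increments along the axis would make this norm $o(h^\beta)$, a contradiction. ∎
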